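# Sequential Detection of Interacting Faults with Replacement: A Spectral Threshold for Self-Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsystems of a network can diagnose one another through shared observations, but a fault masks every observation that the faulty subsystem shares. We ask how well such a network can maintain itself when each alarm leads to a replacement. We prove a delay bound for every procedure on every network, and give a distributed procedure with one-bit messages for networks of large degree. Together they establish a phase transition. Let $\alpha$ be the false alarm level, and let $g$ be the spectral radius of the matrix of information shared during one lifetime, divided by $|\log\alpha|$. For $g<1$, the optimal delay of a subsystem is asymptotically $|\log\alpha|$ divided by its Katz centrality. For $g>1$, it is a bounded number of lifetimes. This number is $1/(g-1)$ on complete graphs. Near the threshold it is only $2\log\frac1{g-1}+O(1)$ on regular bipartite graphs, and no regular graph does better. When random triples share the observations, the optimal availability jumps from $0$ to $1/2$.

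## I. INTRODUCTION

A sensor is often checked by comparing it with its neighbors. The comparison is useful only while the neighbor works, so each undetected fault makes other faults harder to detect. Each repair makes them easier to detect. This paper determines the effect of that feedback on the best possible detection delay.

**Single faults.** Suppose a subsystem fails at a geometric time with parameter $\rho$, and each of its observations carries Kullback–Leibler information $q_X$ about the fault. At false alarm probability $\alpha\to0$, the optimal delay is asymptotic to

$$\frac{A}{q_X+d},\qquad A=|\log\alpha|,\quad d=-\log(1-\rho), \tag{1}$$

and Shiryaev's rule attains it [3], [4].

**Interacting faults.** Rajagopal, Nguyen, Ergen and Varaiya [1] added *shared* streams, which change as soon as any subsystem observing them fails. They observed that the natural posterior rule gains nothing from a shared stream at first order. Amini and Nguyen [2] proved that on a fixed graph, with fixed geometric priors and bounded log-likelihood ratios, even a centralized rule cannot improve on (1).

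In both papers each subsystem fails once and remains failed. We keep their observation model and priors, and replace a subsystem whenever it raises an alarm.

### A. Our contributions

Let $\ell=(1-\rho)/\rho$ be the mean working life of a unit. Consider first a $\Delta$-regular graph whose shared streams have information $q$. A replacement requires about $A$ nats of evidence. During its life, the new unit can supply $q\ell$ nats to each neighbor. Thus

$$g=\Delta q\ell/A$$

acts as a reproduction number. We prove that for large degree the optimal delay satisfies

$$D^*\sim\frac{A-\Delta q\ell}{q_X+d}\quad(g<1),\qquad\qquad D^*\asymp\ell\quad(g>1). \tag{2}$$

Below the threshold almost every subsystem is failed almost all the time, whatever procedure is used. Above it a positive fraction can be kept working, even without private information.

Theorem 1 is a non-asymptotic lower bound. Theorems 2 and 3 analyze a distributed procedure. Theorem 4 combines these results on irregular graphs, where $g$ becomes a spectral radius and the subcritical delay involves a sum over all walks in the graph.

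For regular graphs, the threshold does not depend on the wiring, but the delay above it does. Theorem 5 shows that complete graphs and good expanders are the worst regular networks. Near the threshold, bipartite graphs are the best, because their two sides can work in shifts. Theorem 6 shows that streams shared by three subsystems can make the transition discontinuous.

### B. Related work

The closest results are those of [1] and [2], which do not consider replacement. We use no theorem from either paper. Detection followed by repair of a single machine goes back to Girshick and Rubin [5].

Using repaired units to test others appears in the sequential diagnosis model of Preparata, Metze and Chien [6]. That work, its probabilistic versions [7], and the study of expanders in [8] concern a fixed set of faults.

Spectral thresholds are familiar from epidemic models [9], and abrupt collapse occurs in models of failure and recovery [10]. Those models prescribe the transition rates. Here the rate of repair is limited by statistical evidence and optimized over all procedures. To our knowledge this problem has not been studied. The centrality that appears is due to Katz [11]. Our lower bound adapts the classical method of bounding the drift of a log-posterior by a divergence, as in [12].

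### C. Paper organization

Section II gives the model, Section III the lower bound, and Section IV the procedure and the threshold theorem. Section V treats regular networks. Section VI lists open cases. Assumptions and proofs are in Section VII, and two lemmas are in the Appendix.

## II. PROBLEM STATEMENT AND NOTATION

There are $N$ subsystems, each holding a unit that is new at time $0$. A stream $e$ is identified with the set of subsystems observing it. The stream $\{i\}$ is the private stream of $i$, and larger streams are shared. Each step $n\ge1$ has three stages.

1. Every new or working unit fails independently with probability $\rho\le1/2$. We set $\xi_i(n)=1$ if the unit of $i$ still works, and $\xi_i(n)=0$ otherwise.
2. The streams produce conditionally independent observations. Stream $e$ has density $f_{e,0}$ if all its members work, and $f_{e,1}$ otherwise.
3. The procedure may raise alarms. An alarm at $i$ replaces its unit by a new one, and is false if $\xi_i(n)=1$.

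A procedure may use randomization and all observations so far. The two densities of a stream are mutually absolutely continuous. Write

$$L_e=f_{e,1}/f_{e,0},\qquad q_e=\mathbb E_1\log L_e<\infty,\qquad \chi_e=\mathbb E_1L_e=\mathbb E_0L_e^2 .$$

We require $q_e>0$ for shared streams and allow $q_i=0$ for private ones. Note that $\ell\ge1$ and $1/2\le d\ell\le1$.

A stream containing $i$ is *unmasked for $i$* when all its other members work. The information about $i$ at time $n$ is

$$J_i(n)=\sum_{e\ni i}q_e\prod_{j\in e\setminus\{i\}}\xi_j(n).$$

In asymptotic statements $\alpha\to0$, and the network and $\rho$ may depend on $\alpha$. Degrees are of order $K=A/\ell$, with $K\gg\log(NA)$; see Section VII-A. This includes fixed priors with degrees of order $A$. Positive numbers are *comparable* if the ratio of the largest to the smallest stays bounded.

### A. Performance metrics

Write $\langle Y\rangle=\lim_T T^{-1}\sum_{n\le T}\mathbb EY(n)$. These limits exist for the procedures we construct. For other procedures, our lower bounds hold along any sequence of horizons on which they exist.

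**Definition 1** (False alarm level). *Let $r_i$ and $\varphi_i$ be the long-run rates of alarms and false alarms at $i$. A procedure has level $\alpha$ if $\varphi_i\le\alpha r_i$ for every $i$.*

**Definition 2** (Availability and delay). *The availability of $i$ is $h_i=\langle\xi_i\rangle$. Its delay $D_i$ is the long-run number of failed steps per fault.*

A unit at risk yields a working step with probability $1-\rho$ and a fault with probability $\rho$. Faults and true alarms therefore occur at rate $h_i/\ell$, and

$$h_i=\frac{\ell}{\ell+D_i}.$$

For an isolated subsystem that repeats a stopping rule $\nu$ against a fault time $\lambda$, the definitions give $\mathbb P(\nu<\lambda)\le\alpha$ and $D=\mathbb E[\nu-\lambda+1\mid\nu\ge\lambda]$.

## III. LIMITS ON FAULT DETECTION WITH REPLACEMENT

Alarms use evidence at rate at least $Ah_i/\ell$. The prior and the unmasked streams must supply it.

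**Theorem 1** (Information balance). *On every network, every procedure of level $\alpha$ satisfies*

$$\frac A\ell\,h_i\le d+\big\langle(1-\xi_i)J_i\big\rangle\qquad\text{for all }i. \tag{3}$$

Suppose the shared streams are the edges of a graph. Put $b_i=q_i+d$ and $W_{ij}=\ell q_{ij}/A$, with $W_{ij}=0$ off the edges. Let $g$ be the spectral radius of $W$. For $g<1$, the Katz centrality with weights $b$ is

$$\kappa=(I-W)^{-1}b=b+Wb+W^2b+\cdots .$$

**Corollary 1.** *If $g<1$, every procedure of level $\alpha$ has $D_i\ge A/\kappa_i-\ell$.*

Indeed, (3) gives $x\le b+Wx$ for $x_i=A/(\ell+D_i)$, and iteration gives $x\le\kappa$.

For a fixed graph and fixed $\rho$ we have $W\to0$, so (1) remains optimal even with replacement. Shared information matters at first order once degrees reach order $K$.

## IV. STVR: A STOPPING TIME WITH VOUCHED REFERENCES

To use a shared stream safely, a subsystem needs evidence that the other members work. Such evidence can be obtained locally, because a failed subsystem sees the post-change law on *all* its streams, whatever its neighbors do.

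For each shared stream let

$$U_e(n)=\mathbb I\{L_e(n)<1\}-\mathbb P_1(L_e<1).$$

Fix $\eta>0$ and a deterministic set of *usable* times. At a usable time, subsystem $j$ sends the other members of each shared stream $e\ni j$ the bit

$$V_{j,e}(n)=\mathbb I\Big\{\sum_{e'\ni j,\ e'\ne e,\ |e'|\ge2}U_{e'}(n)\ge\eta K\Big\}.$$

At other times $V_{j,e}(n)=0$. We say that $j$ *vouches* on $e$ when the bit is $1$.

Subsystem $i$ runs Shiryaev's recursion on its private stream and on the streams whose other members all vouch:

$$\hat L_i(n)=e^{-A^{-3}}\prod_{e\ni i}L_e(n)^{\prod_{j\in e\setminus\{i\}}V_{j,e}(n)},\qquad \Lambda_i(n)=e^d\big(\Lambda_i(n-1)+\rho\big)\hat L_i(n).$$

The statistic starts at $0$ and is reset to $0$ at each replacement of $i$. It may also be reset at scheduled times.

A procedure is an *STVR procedure* if every alarm at $i$ is raised either with $\Lambda_i\ge2/\alpha$, or on a unit that has been in place for at least $\log(2/\alpha)/d$ steps. This leaves some freedom in timing. We use it to replace units in batches, since vouching requires working neighbors.

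### A. Performance analysis: false alarm

**Theorem 2** (False alarm of STVR). *Under Assumptions VII.1–VII.3, for fixed $\eta$ and small $\alpha$, every STVR procedure has level $\alpha$.*

The guarantee holds however many neighbors have failed.

### B. Performance analysis: detection delay

**Theorem 3** (Achievable delays). *Under Assumptions VII.1–VII.3, fix $\epsilon>0$. Let $t_i=O(A^2)$ be comparable positive integers such that*

$$t_i\Big(d+\sum_{e\ni i}q_e\prod_{j\in e\setminus\{i\}}\frac{\ell}{\ell+t_j}\Big)\ge(1+\epsilon)A\qquad\text{for all }i. \tag{4}$$

*For small $\alpha$, some STVR procedure has $D_i\le(1+\epsilon)t_i$ for all $i$.*

Combining this with the lower bound gives the main result.

**Theorem 4** (Optimal delay and threshold). *Consider graphs satisfying Assumptions VII.1–VII.3. Suppose that $W$ has a positive eigenvector with comparable entries and that $g$ converges.*

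*(a) If $\lim g<1$ and the $b_i$ are comparable, the least delay of subsystem $i$ among all procedures of level $\alpha$ is*

$$D_i^*=(1+o(1))\frac{|\log\alpha|}{\kappa_i},$$

*uniformly in $i$. One STVR procedure attains all these delays simultaneously.*

*(b) If $\lim g>1$, then $D_i^*\asymp\ell$. One STVR procedure has $D_i=O(\ell)$ for all $i$.*

The $b_i$ are comparable if $\rho$ is fixed, if all private streams are informative, or if none is. In (a), every procedure has availability $O(1/K)\to0$. In (b), availability can be kept bounded away from zero. For a regular graph with identical subsystems, $\kappa_i=(q_X+d)/(1-g)$, which gives (2).

## V. EXAMPLES

In this section Assumptions VII.1–VII.3 hold, and all shared streams have the same pair of densities, with information $q$. We take $\rho\to0$ to remove rounding effects, and write $g=\lim\Delta q\ell/A$. Let $h=N^{-1}\sum_ih_i$. The mean delay per fault over the network is $D=\ell(1-h)/h$, and $D^*$ is its infimum at level $\alpha$.

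**Subsystems without private information.** Take a regular bipartite graph with $g<1$. Give one side private information $q_X>0$ and the other side none. By symmetry, their centralities tend to $q_X/(1-g^2)$ and $gq_X/(1-g^2)$. These are comparable, and $t_i=\lceil c_iA\rceil$ satisfies (4) for suitable constants $c_i$ arbitrarily close to $1/\kappa_i$. (Take the reciprocals of the entries of $(I-W)^{-1}(b-\delta\mathbf 1)$ for small $\delta>0$.) The optimal delay on the second side is therefore asymptotic to $(1-g^2)A/(gq_X)$. In isolation it would be $A/d$.

**Regular graphs above the threshold.**

**Theorem 5.** *Let the graph be $\Delta$-regular and let $g>1$.*

*(a) Always $D^*\le(1+o(1))\,\ell/(g-1)$. Equality holds if the largest cut contains a fraction $1/2+o(1)$ of the edges.*

*(b) There is a constant $C_0$, depending only on the shared densities, such that for $1<g\le2$ and small $\alpha$,*

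$$D^*\ge\ell\Big(2\log\frac1{g-1}-C_0\Big)\quad\text{on every such graph,}$$

$$D^*\le\ell\Big(2\log\frac1{g-1}+C_0\Big)\quad\text{if the graph is bipartite.}$$

The cut condition holds for complete graphs, and whenever the least adjacency eigenvalue is $o(\Delta)$ in absolute value.

A stream between two working units contributes nothing to (3). Near the threshold, very few such pairs can be afforded. On a complete graph this forces the working set to be small. A bipartite graph can instead keep a large working set on one side at a time.

**Streams shared by triples.**

**Theorem 6.** *Suppose every shared stream has three members and every subsystem belongs to $(1+o(1))\Delta$ of them. Suppose that, uniformly over sets of $\beta N$ subsystems, at most a fraction $3\beta^2(1-\beta)+o(1)$ of the triples have exactly two members in the set. Then the optimal availability converges to*

$$0\quad\text{if }g<4,\qquad\qquad \tfrac12+\tfrac12\sqrt{1-4/g}\quad\text{if }g>4 .$$

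The hypothesis is the usual behavior of a sparse random triple system, after deleting triples that overlap in a pair.

## VI. DISCUSSION

With replacement, the evidence available to a subsystem depends on how quickly its neighbors are diagnosed, and hence on their neighbors in turn. Katz centrality sums this dependence, and the threshold is the point at which the sum diverges. The collapse matters when faults are subtle relative to the required confidence, so that diagnosis takes a time comparable to a lifetime.

Theorem 1 holds for every network, but our upper bounds need growing degrees. We have not located the threshold for bounded degree or treated the critical case $g=1$. The exact supercritical delay on graphs with large cuts also remains open. Theorem 5(b) determines it for bipartite graphs up to a bounded number of lifetimes.

## VII. PROOFS

### A. Technical assumptions

**Assumption VII.1.** *The density pairs come from a fixed finite list, and $\chi_e<\infty$ for each pair.*

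**Assumption VII.2.** *Streams have at most three members, and two subsystems share at most one stream. Each subsystem belongs to between $cK$ and $CK$ shared streams, where $K=A/\ell$.*

**Assumption VII.3.** *$K/\log(NA)\to\infty$.*

Constants $c,C>0$ do not depend on $\alpha$ and may change between occurrences. Note that $K\le A$, and eventually $\ell\le A$. An event is *negligible* if its probability is at most $(NA)^Ce^{-cK}$. This is eventually smaller than every fixed power of $1/A$.

We use Hoeffding's inequality and the following inequality of Finner [13]. If $Y_1,\dots,Y_m\ge0$ are functions of independent variables, and each variable enters at most $r$ of them, then $\mathbb E\prod_jY_j\le\prod_j(\mathbb EY_j^r)^{1/r}$.

When $i$ and a horizon $T$ are fixed, $R$ and $F$ count the alarms and false alarms at $i$ up to time $T$. A superscript $+$ denotes a value just after the replacements of a step.

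### B. Proof of Theorem 1

Fix $i$. Let $\mathcal G_n$ be generated by the procedure's randomization, all observations up to time $n$, and the states of all *other* subsystems up to time $n$. Let $\mathcal G_n^-$ be the same σ-field without the observations at time $n$.

Set $\pi_n=\mathbb P(\xi_i(n)=1\mid\mathcal G_n)$. Put $\pi_n^+=1$ if $n=0$ or $i$ is replaced at $n$, and $\pi_n^+=\pi_n$ otherwise. Since failures are independent,

$$1-p_n:=\mathbb P(\xi_i(n)=1\mid\mathcal G_n^-)=(1-\rho)\pi_{n-1}^+ .$$

Given $\mathcal G_n^-$, let $P_0$ and $P_1$ be the laws of the new observations when $i$ works and when it has failed. They differ only on streams unmasked for $i$, so $\mathrm{KL}(P_1\|P_0)=J_i(n)$. Bayes' formula gives

$$\frac1{\pi_n}=\frac{e^dM_n}{\pi_{n-1}^+},\qquad M_n=1-p_n+p_n\frac{dP_1}{dP_0}. \tag{5}$$

By convexity of the divergence,

$$\mathbb E[\log M_n\mid\mathcal G_n^-]=\mathrm{KL}\big((1-p_n)P_0+p_nP_1\,\|\,P_0\big)\le p_nJ_i(n).$$

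Take logarithms in (5) and sum over $n\le T$. Discarding the final term $\log(1/\pi_T^+)\ge0$ gives

$$\mathbb E\sum_{\text{alarms }n\le T}\log\frac1{\pi_n}\le dT+\sum_{n\le T}\mathbb E\big[(1-\xi_i(n))J_i(n)\big].$$

An alarm at time $n$ is $\mathcal G_n$-measurable, so $\mathbb E\sum_{\text{alarms}}\pi_n=\mathbb EF$. By Jensen's inequality, the left side is at least $\mathbb ER\,\log(\mathbb ER/\mathbb EF)$. Divide by $T$ and take the limit. The relations $\varphi_i\le\alpha r_i$ and $r_i\ge h_i/\ell$ give (3), which is trivial if $r_i=0$. ∎

### C. Proof of Theorem 2

Condition on the entire past and on all states at time $n$. If $j$ has failed, every $U_{e'}(n)$ with $j\in e'$ has mean zero. Hoeffding's inequality gives

$$\mathbb P(V_{j,e}(n)=1)\le e^{-cK}. \tag{6}$$

Suppose $i$ works. For each neighbor $j$, write $V_j$ for its bit on the unique stream it shares with $i$. These bits use no stream containing $i$. Integrating out the streams containing $i$ therefore gives

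$$\mathbb E\hat L_i(n)\le e^{-A^{-3}}\,\mathbb E\prod_{\text{failed neighbors }j}\bar\chi^{\,V_j},\qquad\bar\chi=\max_e\chi_e .$$

Each remaining observation enters at most three factors. By Finner's inequality and (6), the last expectation is at most $(1+\bar\chi^3e^{-cK})^{CK}\le e^{A^{-3}}$. Hence $\mathbb E\hat L_i(n)\le1$ whenever $i$ works.

Put $S_n=\xi_i(n)\Lambda_i(n)$. Since $e^d(1-\rho)=1$,

$$\mathbb E[S_n\mid\text{past}]\le S_{n-1}^++\rho\,\xi_i^+(n-1).$$

The last term is the conditional probability of a fault at step $n$. There are at most $R+1$ faults, so summation gives

$$\mathbb E\sum_{\text{false alarms }n\le T}\Lambda_i(n)\le\mathbb ER+1 .$$

The expected number of false alarms with $\Lambda_i\ge2/\alpha$ is thus at most $\frac\alpha2(\mathbb ER+1)$.

Given its installation, a unit survives $\log(2/\alpha)/d$ steps with probability at most $\alpha/2$. At most $R+1$ units are installed, so the other false alarms obey the same bound. Hence $\mathbb EF\le\alpha(\mathbb ER+1)$. ∎

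### D. Proof of Theorem 3

We construct a plan and apply Lemma 1 of the Appendix. For a small fixed $\delta>0$, take

$$B=\max\{1,\lfloor\delta\min_jt_j\rfloor\},\qquad m_i=\lceil t_i/B\rceil=O(1).$$

When the unit of $i$ is first found failed at the first step of a block, replace it after $m_i$ blocks, counting that one. At block boundaries, the condition of the unit and its counter form a finite Markov chain. Start these chains independently in their stationary laws, representing a working unit by a new one.

Each fault lasts between $t_i$ and $t_i+2(B-1)\le(1+2\delta)t_i$ steps. By stationarity, the average of $u_i(n)$ over any block is at least $\ell/(\ell+(1+2\delta)t_i)$.

Each unit is found failed at exactly $m_i$ first steps. On average it is found working at no fewer than $1-\rho\ge1/2$ first steps. Thus $u_i(n)\ge1/(1+2m_i)$ at first steps, which is (P1).

For (P2), use the $m_i$ blocks before a replacement. Each $u_j$ decreases within a block. By Chebyshev's sum inequality, the block average of a product of two of them is at least the product of their averages. Hence (4) gives

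$$\sum_n\big(d+\bar J_i(n)\big)\ge\frac{(1+\epsilon)A}{(1+2\delta)^2}\ge(1+\epsilon/2)A .$$

Lemma 1 yields $\ell+D_i\le(1+o(1))(\ell+(1+2\delta)t_i)$. Finally, (4) and Assumption VII.2 imply $t_i\ge c\ell$. Therefore $D_i\le(1+3\delta)t_i$ for small $\alpha$. ∎

### E. Proof of Theorem 4

Normalize the positive eigenvector $v$ by $\max_iv_i=1$. Then $Wv=gv$ and $v_i\ge c$.

**(a)** We have

$$b\le\kappa\le\frac{\max_jb_j}{(1-g)\min_jv_j}\,v .$$

Thus the $\kappa_i$ are comparable, $d\le\kappa_i\le C$, and $b_i/\kappa_i\ge c$. In particular $\ell=o(A/\kappa_i)$, so Corollary 1 gives the lower bound.

Take $t_i=\lceil(1+\epsilon)A/\kappa_i\rceil=O(A^2)$. The left side of (4) is at least

$$\frac A{\kappa_i}\big[(1+\epsilon)b_i+(1-o(1))(W\kappa)_i\big]\ge A(1+c\epsilon-o(1)).$$

Apply Theorem 3 and let $\epsilon\to0$ sufficiently slowly.

**(b)** Take $t_i=\lceil k\ell/v_i\rceil$ for a constant $k$. Then $\ell/(\ell+t_j)\ge v_j/(k+2)$, so the left side of (4) is at least $gAk/(k+2)$. For large $k$, Theorem 3 gives $D_i=O(\ell)$.

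Conversely, $J_i\le CK$ and (3) give $h_i\le o(1)+C(1-h_i)$. Hence $D_i\ge c\ell$. ∎

### F. Proof of Theorem 5

Let $P$ be the adjacency matrix divided by $\Delta$, and let $w=\langle N^{-1}\xi^\top P\xi\rangle$. Averaging (3) over $i$ gives

$$h\le g(h-w)+o(1). \tag{7}$$

**(a)** For the upper bound, apply Theorem 3 with $t_i=\lceil(1+\epsilon)\ell/(g-1)\rceil$. The left side of (4), divided by $A$, tends to $g(1+\epsilon)/(g+\epsilon)>1$.

For the lower bound, take $\xi\in\{0,1\}^N$ with mean $\beta$. Give the vertices independent signs with means $\xi_i-\beta$. The expected fraction of edges joining opposite signs is

$$\tfrac12-\tfrac12\big(N^{-1}\xi^\top P\xi-\beta^2\big).$$

The cut condition therefore implies $N^{-1}\xi^\top P\xi\ge\beta^2-o(1)$. Jensen's inequality gives $w\ge h^2-o(1)$, and (7) gives $h\le1-1/g+o(1)$.

**(b) Upper bound.** Put $\omega=g-1$, $B=\lceil\log(4/\omega)/d\rceil$ and $z=(1-\rho)^B$. Then $\omega/8\le z\le\omega/4$.

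Odd blocks are the *shifts* of the first side, and even blocks those of the second. Replace a subsystem at the end of a block that is not its shift if it was failed at the first step of that block. Initially the first side is new, and each subsystem of the second side is new with probability $z$.

A subsystem can enter its shift with a failed unit only if it entered the preceding block new or working. This has probability at most $z$. Its expected working time during each shift is therefore at least $(1-z)^2\ell$. It also works at every first step with probability at least $(1-z)z(1-\rho)$, which is (P1).

A replaced unit was failed throughout a shift of all its neighbors. Over that block,

$$\sum_n\bar J_i(n)\ge(1-z)^2\Delta q\ell .$$

Since $(1-\omega/4)^2(1+\omega)>1$, (P2) holds. Lemma 1 gives

$$\ell+D\le(1+o(1))\frac{2B}{(1-z)^2}\le(2+o(1))(1+\omega)\,\ell\log\frac4\omega .$$

The bound follows because $\omega\log(4/\omega)$ is bounded.

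**(b) Lower bound.** If $h\le\omega$, then $D\ge\ell(1/\omega-1)$, which suffices. Assume $h>\omega$. By (7), $w\le\omega h+o(1)$.

*Smoothing the states.* Let $a_i(n)$ indicate a true alarm, with $a_i(0)=1$ and $\xi_i(0)=0$. Then

$$\xi_i(n)=(1-\rho)\big(\xi_i(n-1)+a_i(n-1)\big)+\zeta_i(n),$$

where the centered variables $\zeta_i(n)$ are orthogonal over $(i,n)$ and have variance at most $\rho(1-\rho)$. Define

$$\hat\xi_i(n)=\sum_{s<n}e^{-d(n-s)}a_i(s),\qquad y(n)=P\hat\xi(n).$$

Since $\xi(n)-\hat\xi(n)=\sum_{s\le n}e^{-d(n-s)}\zeta(s)$,

$$\mathbb E(\xi_i-\hat\xi_i)^2\le1,\qquad \mathbb E\big((P\xi)_i-y_i\big)^2\le1/\Delta. \tag{8}$$

Symmetry of $P$ and Cauchy–Schwarz now give

$$\big\langle N^{-1}\hat\xi^\top y\big\rangle\le w+3/\sqrt\Delta\le\omega h+o(1). \tag{9}$$

*Short cycles cause overlap.* Fix $i$ and put $H(s)=\sum_{n>s}e^{-d(n-s)}y_i(n)$. Exchanging sums shows that

$$\mathbb E\sum_{s\le T}a_i(s)H(s)\le\mathbb E\sum_{n\le T}\hat\xi_i(n)y_i(n)+O(1/\rho). \tag{10}$$

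A *cycle* is an interval $(s,s']$ between consecutive true alarms at $i$. Write $t=s'-s$. The sum of $y_i$ over the first half of the cycle is at most $e^{dt/2}H(s)$.

We also have $y_i(n+1)\ge e^{-d}y_i(n)$. Hence the sum over the second half is at most $e^{dt/2}y_i(s')/\rho$, while $H(s')\ge y_i(s')/(8\rho)$. Therefore

$$\sum_{s<n\le s'}y_i(n)\le8e^{dt/2}\big(H(s)+H(s')\big). \tag{11}$$

*Almost every cycle needs evidence.* Let $\chi$ be the value of $\chi_e$ on shared streams, and put $c_1=q/(6\log\chi)$. Unless the alarm at $s'$ is cheap in the sense of Lemma 2,

$$A/2\le Ct+\Delta\log\chi\sum_{s<n\le s'}(P\xi(n))_i .$$

Since $\Delta q\ell\le3A$ for small $\alpha$, (11) shows that every cycle satisfies

$$c_1\ell e^{-dt/2}\le8\big(H(s)+H(s')\big)+\sum_{s<n\le s'}\Big(\frac C\Delta+|(P\xi(n))_i-y_i(n)|\Big)+c_1\ell\,\mathbb I\{\text{cheap}\}.$$

Sum over all subsystems and all cycles completed by time $T$. Take expectations, divide by $NT$, and let $T\to\infty$. By (8)–(10) and Lemma 2, the right side is at most $16\omega h+o(1)\le17\omega h$.

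Cycles occur at average rate $h/\ell$, and their mean length is at most $\ell/h=\ell+D$. By Jensen's inequality, the left side is at least $c_1he^{-d(\ell+D)/2}$. Thus

$$\ell+D\ge\frac2d\log\frac{c_1}{17\omega}.$$

Since $d\ell\le1$, the lower bound follows. ∎

### G. Proof of Theorem 6

Let $\beta(n)$ be the fraction of working subsystems, and put $\Phi(\beta)=g\beta^2(1-\beta)-\beta$. A triple contributes to the sum of (3) over $i$ exactly when two of its members work. There are $(1+o(1))N\Delta/3$ triples, so $\langle\Phi(\beta)\rangle\ge-o(1)$.

If $g<4$, then $\Phi(\beta)\le-(1-g/4)\beta$, and hence $h=o(1)$.

If $g>4$, put $h_+=\frac12+\frac12\sqrt{1-4/g}$. Then $\Phi'(h_+)<0$, and on $[0,1]$,

$$\Phi(\beta)=\Phi'(h_+)(\beta-h_+)-g(\beta-h_+)^2(\beta+2h_+-1)\le\Phi'(h_+)(\beta-h_+).$$

Averaging gives $h\le h_++o(1)$.

For $u\in(1/2,h_+)$, take $t_i=\lceil\ell(1-u)/u\rceil$. The left side of (4), divided by $A$, tends to $gu(1-u)>1$. Apply Theorem 3 with arbitrarily small $\epsilon$, and let $u\uparrow h_+$. ∎

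## APPENDIX

### A. Lemma 1

A *plan* is an idealized replacement rule in which each subsystem may consult its own true state. Time is divided into blocks of $B\le A^3$ steps. At time $0$, each subsystem independently draws an initial condition, which gives it either a new unit or an *old* unit that has already failed.

Replacements occur only at the ends of blocks. They depend only on the clock, the subsystem's initial condition, and its own states at the first steps of blocks so far. The processes $\xi_i$ are therefore independent. Write $u_i(n)=\mathbb E\xi_i(n)$ and $\bar J_i(n)=\mathbb EJ_i(n)$ under the plan.

**Lemma 1.** *Let Assumptions VII.1–VII.3 hold. Suppose a plan satisfies the following for constants $c_0,\epsilon>0$.*

*(P1) At the first step of every block, $u_i(n)\ge c_0$ for all $i$.*

*(P2) Whenever a unit of $i$ other than an old one is replaced, it has been failed throughout an interval $I$ of whole blocks, ending at the replacement, with $\sum_{n\in I}(d+\bar J_i(n))\ge(1+\epsilon)A$.*

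*Put $T=B\lceil A^3/B\rceil$. Then some STVR procedure has $h_i\ge(1-o(1))\,T^{-1}\sum_{n\le T}u_i(n)$ for all $i$.*

*Proof.* Fix $\delta>0$ with $(1-\delta)^3(1+\epsilon)-\delta>1$.

**The procedure.** Alternate an idle phase of $\lceil\log(2/\alpha)/d\rceil=O(A^2)$ steps with an active phase of $T$ steps. At the end of an idle phase, every unit is old enough for an STVR alarm. Draw the initial conditions, install the new units they prescribe, and reset all statistics.

In the active phase, position $s$ of a block is usable if $(1-\rho)^{s-1}\ge\delta$. Each subsystem follows the plan, using its bit on one fixed shared stream in place of its true state. It replaces a unit that is not old only if $\Lambda_i\ge2/\alpha$. If this prevents a planned replacement, it raises no more alarms in that phase.

This is an STVR procedure. The states at the starts of idle phases form a finite Markov chain, so its long-run averages exist.

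After an idle phase, all units have failed except with probability at most $N\alpha$, which is negligible. The system then follows the plan until a subsystem misreads its state or a replacement is prevented. We show that both events are negligible when the observations and statistics are generated under the plan itself. In that ideal system, the observations are independent given all the states.

**The bits are correct.** Within a block, each $u_j$ decreases by the factor $1-\rho$ per step. Hence $u_j\ge c_0\delta$ at usable times. By Assumption VII.2, different streams are unmasked for $j$ independently. Hoeffding's inequality and a union bound show that, outside a negligible event, every $j$ at every usable time has at least $cK$ unmasked shared streams and satisfies

$$J_j(n)\ge(1-\delta)\bar J_j(n).$$

If $j$ works, each of its unmasked shared streams has $\mathbb EU_e\ge c$, because this mean is the total variation distance between the two densities. Its other shared streams have $\mathbb EU_e=0$. For a sufficiently small fixed $\eta$, Hoeffding's inequality and (6) give $V_{j,e}(n)=\xi_j(n)$ at all usable times, outside a negligible event.

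**The statistics are large enough.** For a shared stream, $\prod_{j\in e\setminus\{i\}}u_j(n)$ is geometric within each block, with ratio at most $1-\rho$. The usable steps therefore carry at least a fraction $1-\delta$ of its block sum.

Fix $i$ and an interval $I$ of whole blocks satisfying the inequality in (P2). Let $S_I$ be the sum of the private log-likelihood ratios over $I$ and the unmasked shared ones at its usable times. Condition on states for which the above bounds on $J$ hold and $i$ is failed throughout $I$. Then $S_I$ is a sum of independent post-change log-likelihood ratios, with mean

$$\mu_I\ge(1-\delta)^2\sum_{n\in I}\bar J_i(n).$$

The function $\theta\mapsto\log\mathbb E_1L_e^{-\theta}$ has right derivative $-q_e$ at zero. By Assumption VII.1, one $\theta>0$ satisfies $\mathbb E_1L_e^{-\theta}\le e^{-\theta(1-\delta)q_e}$ for every stream. Markov's inequality gives

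$$\mathbb P\big(S_I<(1-\delta)\mu_I-\delta A\mid\text{states}\big)\le e^{-\theta\delta A}.$$

There are at most $NT^2$ choices of $(i,I)$. Outside a negligible event, every planned replacement of a unit that is not old therefore has

$$\log\Lambda_i\ge\log\rho+|I|(d-A^{-3})+S_I\ge\big[(1-\delta)^3(1+\epsilon)-\delta\big]A-O(\log A).$$

For small $\alpha$, this exceeds $\log(2/\alpha)$.

Each active phase thus follows the plan outside a negligible event. Idle phases have length $o(T)$, and the plan's average availability is at least $c_0/B\ge c_0A^{-3}$. Both losses are $o(1)$ in relative terms. ∎

### B. Lemma 2

Define $\tilde J_i$ like $J_i$, with $\log\chi_e$ in place of $q_e$. Let $Z_n$ be the sum of $d+\tilde J_i$ over the steps up to $n$ since the current unit of $i$ was installed. An alarm at time $n$ is *cheap* if $Z_n\le A/2$.

**Lemma 2.** *Under any procedure of level $\alpha\le1/2$, cheap alarms at $i$ have rate at most $4\alpha^{1/4}/\ell$.*

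*Proof.* Use the notation of Section VII-B. We have

$$\mathbb E[M_n\mid\mathcal G_n^-]=\mathbb E_{P_0}M_n^2=1+p_n^2\big(e^{\tilde J_i(n)}-1\big)\le e^{\tilde J_i(n)}.$$

By (5), $Y_n=e^{-Z_n}/\pi_n$ satisfies $\mathbb EY_n\le\mathbb EY_{n-1}^+$, and each replacement resets it to $1$. Summation gives

$$\mathbb E\sum_{\text{alarms }n\le T}Y_n\le\mathbb ER+1 .$$

At a cheap alarm, either $\pi_n\ge\alpha^{3/4}$ or $Y_n\ge\alpha^{-1/4}$. The expected number of cheap alarms is therefore at most $\alpha^{-3/4}\mathbb EF+\alpha^{1/4}(\mathbb ER+1)$. Their rate is at most $2\alpha^{1/4}r_i$, and $r_i\le h_i/((1-\alpha)\ell)\le2/\ell$. ∎
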